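# Simultaneous Inference for Mean Curves with Informative Numbers of Visits: Minimax Widths and Their Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** The width of the usual simultaneous confidence bands for a mean curve depends on the harmonic mean of the numbers of visits per subject. We ask whether this is the right average when the number of visits may depend on the trajectory. We consider light-tailed data with a known variance bound, Hölder smoothness $\beta>1$, and an interior interval. If only the mean curve is assumed this smooth, the harmonic mean is exactly right: for every visit distribution below the root-$n$ threshold, the minimax width is asymptotic to the Korostelev–Donoho width with sample size $n$ times the harmonic mean. If the Hölder seminorms of the trajectories have a bounded $q$th moment, $q>1$, the right average is the power mean of order $-\beta/(\beta+1-1/q)$, and bands can be polynomially narrower. Below the threshold, we then determine the width within an explicit factor for every visit distribution, and exactly for mixtures of finitely many sampling regimes. The exact constant is given by a greatest convex minorant and has a phase transition in the mixing proportions.

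*Key words and phrases:* Exact minimax constant; Functional data analysis; Informative cluster size; Longitudinal data analysis; Optimal recovery; Simultaneous confidence bands.

## 1. Introduction

Longitudinal studies rarely see all subjects equally often. Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) random curves on $[0,1]$ with mean $\mu$, observed through
$$
Y_{ij}=X_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i. \tag{1.1}
$$
The times $t_{ij}$ are i.i.d. with density $f$, and the errors $\varepsilon_{ij}$ are i.i.d. and centered with variance $\sigma_\varepsilon^2$. We take the pairs $(m_i,X_i)$ to be i.i.d., with the pairs, the times and the errors mutually independent. The dependence between $m_i$ and $X_i$ is left unspecified, so patients in poorer health may be examined more often. The law $\theta$ of $m_1\ge1$ may change with $n$.

Li and Hsing (2010) proposed a local linear estimator of $\mu$ that gives weight $1/m_i$ to each observation of subject $i$. Lou and Wu (2026) built simultaneous confidence bands (SCBs) on it that are valid from sparse to dense designs. Their conditions are expressed through the averages $V_\phi$ of $m_i^{-\phi}$, and the width of their bands depends on the harmonic mean $1/V_1$. See also Cai and Yuan (2011), Berger et al. (2023), Cai and Hu (2024) and Kassi and Patilea (2025).

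In this literature $m_i$ carries no information about $X_i$, and the harmonic mean can then be wasteful. Other weights may do better (Zhang and Wang, 2016, 2018), and the lower bounds of Gupta and Sriperumbudur (2026) involve the arithmetic mean. On the other hand, $1/m_i$ is the classical weight for protecting against informative cluster size (Hoffman et al., 2001; Williamson et al., 2003). This suggests the question of the paper. *When $m_i$ may be informative, how narrow can an SCB be, and is $V_1$ the quantity that decides it?*

We work on an interior interval, under tail, variance and Hölder conditions with $\beta>1$ (Assumptions 1–4). The deciding quantity turns out to be $V_\phi$ with $\phi=\beta/(\beta+1-1/q)$. Here $q=1$ means that only $\mu$ is assumed $\beta$-smooth, and $q>1$ is a moment order for the smoothness of the trajectories. Root-$n$ bands exist if and only if $V_\phi^{-1/\phi}\gtrsim n^{1/(2\beta)}\log n$. Below this threshold we obtain the exact asymptotic width for every $\theta$ when $q=1$, and for mixtures of finitely many sampling regimes when $q>1$. For the remaining $\theta$, our bounds differ by the factor $\phi^{\beta/(2\beta+1)}$, which is at least $0.85$ when $\beta=2$.

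Exact sup-norm constants are known for regression with independent observations (Korostelev, 1993; Donoho, 1994; Bertin, 2004; Gaïffas, 2007). We use the optimal recovery kernel and the random sign priors of those papers. The new feature is that subjects with different numbers of visits must be smoothed at different scales. The estimation error then resembles the generalized random energy model of Derrida (1985), whose maximum is described by a convex hull (Bovier and Kurkova, 2004), and we borrow this idea for the upper bound. For the lower bound we reduce the problem to percolation on a tree. To our knowledge, no minimax constant was previously known under informative visit counts.

Section 2 states the main results, Section 3 constructs the bands, and Section 4 gives examples. Section 5 concludes, and the proofs are in Section 6.

We write $\ell=\log n$, $\log^+y=\max(\log y,0)$ and $\|g\|_{\mathcal T}=\sup_{t\in\mathcal T}|g(t)|$. For $c>0$ and $k=\lceil c\rceil-1$, let
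$$[g]_c=\sup_{s\ne t}|g^{(k)}(s)-g^{(k)}(t)|/|s-t|^{c-k}.$$
For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, and $\mathbb E[\,\cdot\,;\mathcal B]$ denotes expectation over the event $m_1\in\mathcal B$. Positive constants $c,C$ may change from line to line.

## 2. Theoretical properties

### 2.1 Assumptions

Fix $\beta>1$, $q\in[1,\infty]$, $0<a<\min(1,\beta-1)$, $L>0$, $\sigma>0$, $M\ge2\sigma$ and a nondegenerate compact interval $\mathcal T\subset(0,1)$.

**Assumption 1.** The density $f$ is fixed, continuous and positive on $[0,1]$. Put $f_0=\min_{\mathcal T}f$.

**Assumption 2.** $\mathbb E[\exp\{(\|X_1\|_\infty+[X_1]_a)/M\}\mid m_1]\le2$ and $\mathbb E\exp(|\varepsilon_{11}|/M)\le2$.

**Assumption 3.** $\sigma_\varepsilon^2+\mathbb E[\{X_1(t)-\mu(t)\}^2\mid m_1]\le\sigma^2$ for all $t\in[0,1]$.

**Assumption 4.** If $q=1$, then $[\mu]_\beta\le L$. If $q>1$, then $\|[X_1]_\beta\|_q\le L$.

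Let $\mathcal P_q(\theta)$ be the class of models (1.1) with $m_1\sim\theta$ that satisfy these assumptions.

**Remark 1.** The case $q=1$, $\beta=2$ has a smooth mean and possibly rough trajectories, as in Lou and Wu (2026), although our tail and path conditions are stronger. The case $q=2$ is a Hölder analogue of the assumption in Cai and Yuan (2011). Assumption 3 bounds the total variance of one observation. No assumption specifies how $X_1$ depends on $m_1$.

Fix $\alpha\in(0,1)$. The minimax half-width is
$$
\mathcal W_n=\inf\Big\{y:\ \inf_{\mathbb P\in\mathcal P_q(\theta)}\mathbb P(\|\tilde\mu-\mu\|_{\mathcal T}\le y)\ge1-\alpha\ \text{ for some estimator }\tilde\mu\Big\}.
$$
Restricting to constant width loses nothing, because any band of width at most $2y$ lies within $y$ of its midpoint.

### 2.2 Effective sample size

We use the following known result (Donoho, 1994; Leonov, 1997; see also Gaïffas, 2007). Its functions are defined on $\mathbb R$.

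**Lemma 1.** *The supremum $A_\beta=\sup\{g(0):[g]_\beta\le1,\ \int g^2\le1\}$ is attained at a compactly supported function $g_*$ with $\int g_*^2=1$. The kernel $K=g_*/\int g_*$ satisfies*
$$
B_\beta+\|K\|_2=A_\beta,\qquad\text{where}\quad B_\beta=\sup_{[g]_\beta\le1}\Big|\int Kg-g(0)\Big|.
$$

Define the exponents
$$
\phi=\frac{\beta}{\beta+1-1/q},\qquad \psi=\frac{\phi}{1+\phi},\qquad p=\frac{\beta}{2\beta+1},
$$
and put
$$
V_\phi=\mathbb E\,m_1^{-\phi},\qquad \bar m=V_\phi^{-1/\phi},\qquad N=n\bar m,\qquad \Lambda=\frac{\log N}{2\beta+1}.
$$
The Korostelev–Donoho half-width for $N$ independent observations is
$$
\rho_n=A_\beta L^{1/(2\beta+1)}\Big(\frac{2\sigma^2\Lambda}{f_0N}\Big)^{p}.
$$
It is of larger order than $n^{-1/2}$ exactly when
$$
\bar m=o(n^{1/(2\beta)}\log n). \tag{2.1}
$$

### 2.3 Minimax widths

**Theorem 1.** *Under Assumptions 1–4, let $\theta=\theta_n$ be any sequence of laws on the positive integers.*

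*(i) If (2.1) holds, then*
$$
\phi^{p}\le\liminf_{n\to\infty}\mathcal W_n/\rho_n\le\limsup_{n\to\infty}\mathcal W_n/\rho_n\le1.
$$
*In particular, if $q=1$, then $N=n/V_1$ and $\mathcal W_n/\rho_n\to1$.*

*(ii) If $\bar m\gtrsim n^{1/(2\beta)}\log n$, then $\mathcal W_n\asymp n^{-1/2}$.*

**Remark 2.** When $q=1$, no procedure improves on the harmonic mean, even by a constant factor, under (2.1). Lou and Wu (2026) use the condition $n^{1/4}V_1\log n\to0$ for root-$n$ inference. Theorem 1 shows that $n^{1/4}V_1\log n=O(1)$ is necessary over $\mathcal P_1(\theta)$ with $\beta=2$.

For $q>1$, the constant depends on more than $V_\phi$. Let
$$
w(m)=(\bar m/m)^\phi,\qquad x(m)=1-(1-\phi)\Lambda^{-1}\log^+(\bar m/m).
$$
Since $\mathbb Ew(m_1)=1$, the number $\theta_mw(m)$ is the share of $V_\phi$ due to subjects with $m$ visits. For $m\le\bar m$, these subjects will be smoothed at a scale of about $e^{-x(m)\Lambda}$.

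A *profile* consists of levels $0=x_0<x_1<\dots<x_J\le1$ and shares $\omega_1,\dots,\omega_J>0$ that sum to one. Take the greatest convex minorant of the points $(\omega_1+\dots+\omega_k,\,x_k)$, $k=0,\dots,J$, and let $\lambda_k$ be its slope over the $k$th interval. Then $0<\lambda_1\le\dots\le\lambda_J$ and
$$
\sum_{l\le k}\omega_l\lambda_l\le x_k,\quad\text{with equality if }k=J\text{ or }\lambda_k<\lambda_{k+1}. \tag{2.2}
$$
Define
$$
\Xi=\Big(\sum_{k=1}^J\omega_k\lambda_k^{\psi}\Big)^{1/\psi}.
$$

**Theorem 2.** *Suppose that Assumptions 1–4 and (2.1) hold, and that $\sum_m\theta_mw(m)\delta_{x(m)}$ converges weakly to a finitely supported law $\sum_{k=1}^J\omega_k\delta_{x_k}$. Then*
$$
\mathcal W_n/\rho_n\to\Xi^{p}.
$$

**Remark 3.** The convergence condition describes a mixture of finitely many sampling regimes. It holds for every fixed $\theta$. It also holds along subsequences whenever each possible count is $n^{y+o(1)}$, uniformly, with $y$ in a fixed finite set.

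**Remark 4.** The constraints (2.2) can be read as information budgets. A feature of length $e^{-x_k\Lambda}$ has about $e^{x_k\Lambda}$ places to hide. It can therefore escape detection when the subjects of regimes $1,\dots,k$ together carry less than $x_k\Lambda$ units of information about it, for every $k$. The slopes $\lambda_k$ spend these nested budgets optimally.

## 3. Implementation

### 3.1 Bandwidth selection

Given a profile, call disjoint sets $\mathcal B_1,\dots,\mathcal B_J$ of positive integers *blocks* if $\mathbb E[w(m_1);\mathcal B_k]\to\omega_k$ for each $k$. They may depend on $n$. The remaining counts form $\mathcal B_{J+1}$, whose share tends to zero, and we set $\lambda_{J+1}=\Xi$. Define $h$ and $c_k$ by
$$
L^2h^{2\beta+1}=\frac{2\sigma^2\Xi\Lambda}{f_0N},\qquad c_k=(\lambda_k/\Xi)^\psi.
$$
Then $A_\beta Lh^\beta=\Xi^p\rho_n$ and $\sum_{k\le J}\omega_kc_k=1$. The bandwidth for $m$ observations in block $k$ is
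$$
b_k(m)=h\,v_k(m)^{1/\phi-1},\qquad v_k(m)=c_kw(m).
$$
Within a block it is proportional to $m^{-(1-\phi)}$. Substituting $1/\psi=1+1/\phi$ and $w(m)^{1/\phi}=\bar m/m$ gives
$$
b_k(m)^\beta=h^\beta v_k(m)^{1-1/q},\qquad
\frac{\sigma^2}{nf_0\,m\,b_k(m)}=\frac{(Lh^\beta)^2c_k^2\,w(m)}{2\lambda_k\Lambda}. \tag{3.1}
$$

### 3.2 Stratified smoothing

Fix $\eta\in(0,1/4)$. List the integers $\lceil(1+\eta)^j\rceil$, $j\ge0$, up to and including the first one that is at least $\bar m\ell$. Let $\tilde m$ be the largest listed integer not exceeding $m$. Then
$$
w(\tilde m)\le(1+\eta)w(m)+\ell^{-\phi}. \tag{3.2}
$$
A *stratum* $S$ is the set of counts that share a block index $k$ and a value of $\tilde m$. Its bandwidth is $b=b_k(\tilde m)$.

Let $d=\lceil\beta\rceil-1$, $U(u)=(1,u,\dots,u^d)^\top$ and $\mathbf e=(1,0,\dots,0)^\top$. Suppose that $g_*$ is supported in $[-u_0,u_0]$. Since $B_\beta<\infty$, we have $\int KU=\mathbf e$. We can therefore choose a bounded vector function $Z$, supported in $[-u_0,u_0]$ and with first coordinate $K$, such that $\int ZU^\top$ is the identity matrix.

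1. For each subject with $m_i\in S$, put $u_{ij}=(t_{ij}-t)/b$ and compute
$$
G_i=\frac1{\tilde mb}\sum_{j\le\tilde m}Z(u_{ij})U(u_{ij})^\top,\qquad R_i=\frac1{\tilde mb}\sum_{j\le\tilde m}Z(u_{ij})Y_{ij}.
$$
2. Compute $\hat a_S=(\sum_{m_i\in S}G_i)^{-1}\sum_{m_i\in S}R_i$. Replace it by $0$ if the matrix is singular or $|\hat a_S|>\ell$.
3. With $n_S$ the number of subjects in $S$, set $\hat\mu(t)=n^{-1}\sum_Sn_S\,\mathbf e^\top\hat a_S$.

We compute $\hat\mu$ on a grid $\mathcal T_n$ of $\lceil n^{1/a}\rceil$ equispaced points of $\mathcal T$, and extend it by the nearest grid value. The tuning uses $\theta$, $f_0$ and the constants of the class. The density $f$ is otherwise not needed.

**Proposition 1.** *Suppose that $\bar m=O(n^{1/(2\beta)}\ell)$ and that $x(m)\le x_k+o(1)$ uniformly on $\mathcal B_k$ for $k\le J$. There is a constant $C_0$, not depending on $\eta$, such that*
$$
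\|\hat\mu-\mu\|_{\mathcal T}\le(1+C_0\eta)\,\Xi^p\rho_n+\|\bar X-\mu\|_\infty
$$
*with probability tending to one, uniformly over $\mathcal P_q(\theta)$. Here $\bar X=n^{-1}\sum_iX_i$, and $\mathbb E\|\bar X-\mu\|_\infty\le Cn^{-1/2}$.*

Under (2.1), the band $\hat\mu\pm(1+2C_0\eta)\Xi^p\rho_n$ therefore has coverage tending to one. The next result gives the converse.

**Proposition 2.** *Suppose that $\bar m=O(n^{1/(2\beta)}\ell)$, that $x(m)=x_k+o(1)$ uniformly on $\mathcal B_k$ for $k<J$, and that $x(m)\ge x_J-o(1)$ uniformly on $\mathcal B_J$. Then, for each $\eta\in(0,1/4)$,*
$$
\sup_{\tilde\mu}\ \inf_{\mathbb P\in\mathcal P_q(\theta)}\mathbb P\{\|\tilde\mu-\mu\|_{\mathcal T}\le(1-3\eta)\,\Xi^p\rho_n\}\to0.
$$

## 4. Examples

Table 1 summarizes the case $\beta=2$.

| Class | $\bar m$ | Bandwidth for $m$ visits | Lower factor $\phi^p$ |
|---|---|---|---|
| $q=1$ | $V_1^{-1}$ | common to all subjects | $1$ |
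| $q=2$ | $V_{4/5}^{-5/4}$ | $\propto m^{-1/5}$ | $0.91$ |
| $q=\infty$ | $V_{2/3}^{-3/2}$ | $\propto m^{-1/3}$ | $0.85$ |

Table 1: Effective numbers of visits and bandwidths when $\beta=2$.

**Example 1.** If $\theta$ is fixed, then $J=1$ and $x_1=\Xi=1$. Smoothness of the trajectories multiplies the minimax width by $(V_\phi^{1/\phi}/V_1)^p$ in the limit. For $q>1$, this factor is below one unless $m_1$ is constant.

**Example 2.** Let $\beta=2$. Suppose that a fraction $\pi$ of the population is seen once and the rest at least $n$ times. For $q=1$, root-$n$ bands exist if and only if $\pi=O(n^{-1/4}\ell^{-1})$. For $q=\infty$, they exist if and only if $\pi=O(n^{-1/6}\ell^{-2/3})$.

**Example 3.** Let $q>1$, $0<y<1/(2\beta)$ and $c>0$. Suppose that a fraction $cn^{-\phi y}$ is seen once and the rest $\lceil n^y\rceil$ times. Theorem 2 applies with
$$
\omega_1=\frac c{1+c},\qquad x_1=1-(1-\phi)\frac{(2\beta+1)y}{1+y},\qquad x_2=1,
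$$
and gives
$$
\Xi^\psi=\begin{cases}1,&\omega_1\le x_1,\\ \omega_1^{1-\psi}x_1^\psi+(1-\omega_1)^{1-\psi}(1-x_1)^\psi,&\omega_1>x_1.\end{cases}
$$
Up to the critical share $x_1$, the mixture behaves like a homogeneous sample of size $N$. Beyond it, the constant is strictly smaller. Here $\bar m\asymp n^y$, while the harmonic mean has order $n^{\phi y}$. The optimal band is thus narrower, by a factor of order $n^{(1-\phi)yp}$, than any band that is valid over $\mathcal P_1(\theta)$.

## 5. Conclusions

Under Assumptions 1–4, the harmonic mean is the correct effective number of visits if only the mean curve is $\beta$-smooth. Smooth trajectories replace it by a fractional power mean, and the gain is realized by varying the bandwidth across subjects.

Two constants remain undetermined. At the root-$n$ threshold and above, we obtain only the order of the width. For $q>1$ and counts spread over a continuum of polynomial scales, we obtain only the bounds of Theorem 1, because our lower bound needs gaps between the scales. We also do not address adaptation to unknown smoothness.

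## 6. Supplementary Material

### 6.1 Preliminaries

In Sections 6.1–6.3 we have $\bar m=O(n^{1/(2\beta)}\ell)$. It follows that $\Lambda\asymp\ell$, $\rho_n\asymp h^\beta\gtrsim n^{-1/2}$ and $\log\bar m\le(1+o(1))\Lambda$. Hence, uniformly in $m$,
$$
x(m)\ge\phi-o(1),\qquad \log\{1/b_k(m)\}=\Lambda-(1-\phi)\log(\bar m/m)+O(\log\ell). \tag{6.1}
$$
In particular, all bandwidths are at most $n^{-c}$.

The quantity $h^{\beta-a}\bar m$ is of the order of an increasing power of $\bar m$. At $\bar m\asymp n^{1/(2\beta)}\ell$ it has order $\ell n^{-(\beta-1-a)/(2\beta)}$. With $\epsilon=(\beta-1-a)/(4\beta)$, we therefore have, for large $n$,
$$
w(m)\le\bar m,\qquad h^{\beta-a}\bar m\le n^{-\epsilon}. \tag{6.2}
$$

### 6.2 Proof of Proposition 1

All bounds are uniform over $\mathcal P_q(\theta)$, over the $O(\ell)$ strata and over $t\in\mathcal T_n$. It suffices to work on $\mathcal T_n$, since $[\mu]_a\le C$ and so $\mu$ changes by $O(1/n)$ between grid points. Constants in terms of the form $C\eta$ do not depend on $\eta$.

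**Step 1: A tail bound.** Let $\kappa=1+\max_S(\tilde mb)^{-1}$. By (3.1), (3.2) and (6.2),
$$
\kappa\le Cn^{1-\epsilon}\rho_n,\qquad \mathbb E(\tilde mb)^{-1}\le Cn\rho_n^2/\ell. \tag{6.3}
$$
Put $\delta=\epsilon/5$. Let $H_1,\dots,H_n$ be i.i.d. and centered, with $\mathbb EH_1^2\le s^2$ and $\|H_1\|_r\le C_r\kappa$ for every $r\ge1$. Truncate them at $n^{\delta/2}\kappa/2$. By Markov's inequality with large $r$, the probability that truncation changes some term is at most $n^{-c_0}$, for any fixed $c_0$ and large $n$. Truncation also shifts the mean of the sum by at most one. Bernstein's inequality then gives
$$
\mathbb P\Big(\Big|\sum_iH_i\Big|>y+1\Big)\le2\exp\Big(-\frac{y^2}{2ns^2+n^{\delta/2}\kappa y}\Big)+n^{-c_0}. \tag{6.4}
$$
So polynomially many such sums are simultaneously bounded by $Cs\sqrt{n\ell}+n^\delta\kappa$, with probability tending to one. In view of (6.3), we obtain the following rule:
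$$
s^2=o(n\rho_n^2/\ell)\ \text{ implies that the averages }n^{-1}\textstyle\sum_iH_i\text{ are uniformly }o_{\mathbb P}(\rho_n). \tag{6.5}
$$
To check the moment condition, let
$$
T_i=(\tilde mb)^{-1}\sum_{j\le\tilde m}\mathbb I\{|u_{ij}|\le u_0\}(1+|Y_{ij}|).
$$
Rosenthal's inequality given $(m_i,X_i)$, followed by Assumption 2, yields $\mathbb E(T_i^r\mid m_i)\le C_r\kappa^{r-1}$. Each summand below is bounded by a constant times $1+\|X_i\|_\infty$ plus finitely many variables of the form $T_i$.

**Step 2: Linearization.** For $m_i\in S$, let
$$
G_S=\mathbb E(G_i\mid m_i,X_i)=\int Z(u)U(u)^\top f(t+bu)\,du.
$$
This matrix equals $f(t)$ times the identity, plus $o(1)$. Put
$$\pi_S=\mathbb P(m_1\in S),\qquad \mu_S=\mathbb E(X_1\mid m_1\in S),\qquad a_S=G_S^{-1}\mathbb E(R_1\mid m_1\in S).$$
Assumption 2 gives $\|\mu_S\|_\infty+[\mu_S]_a\le C$. Hence $a_S=\mu_S(t)\mathbf e+o(1)$.

By Step 1, with probability tending to one, the three quantities
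$$
n_S-n\pi_S,\qquad \sum_{m_i\in S}(G_i-G_S),\qquad \sum_{m_i\in S}(R_i-G_ia_S)
$$
all have entries bounded by $\Delta_S=n^\delta(\sqrt{n\pi_S\kappa}+\kappa)$. On this event, consider the remainder
$$
n_S(\hat a_S-a_S)-G_S^{-1}\sum_{m_i\in S}(R_i-G_ia_S).
$$

If $n\pi_S\ge n^{4\delta}\kappa$, then $\Delta_S\le2n^{-\delta}n\pi_S$. The matrix $\hat G_S=n_S^{-1}\sum_{m_i\in S}G_i$ is within $C\Delta_S/(n\pi_S)$ of $G_S$, and $\hat a_S$ is not replaced by zero. The remainder equals $(\hat G_S^{-1}-G_S^{-1})\sum_{m_i\in S}(R_i-G_ia_S)$. It is at most $C\Delta_S^2/(n\pi_S)\le Cn^{2\delta}\kappa$.

Otherwise $n_S+\Delta_S\le Cn^{4\delta}\kappa$. Since $|\hat a_S|\le\ell$, the remainder is at most $C\ell n^{4\delta}\kappa$.

Summing over the strata and using (6.3), we obtain
$$
\hat\mu=\frac1n\sum_i(\mathcal S_iX_i+\zeta_i)+o_{\mathbb P}(\rho_n).
$$
Here, for $m_i\in S$,
$$
\mathcal S_ig(t)=\int\mathbf e^\top G_S^{-1}Z(u)\,g(t+bu)f(t+bu)\,du,
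$$
and $\zeta_i$ is $\mathbf e^\top G_S^{-1}(R_i-G_ia_S)$ minus its conditional mean given $(m_i,X_i)$.

**Step 3: Trajectories and bias.** The operator $\mathcal S_i$ reproduces polynomials of degree $d$. Its kernel $\mathbf e^\top G_S^{-1}Z(u)f(t+bu)$ equals $K(u)+o(1)$ on $[-u_0,u_0]$. Subtracting the Taylor polynomial of $g$ and applying Lemma 1 gives
$$
|\mathcal S_ig-g|\le(B_\beta+o(1))[g]_\beta b^\beta.
$$
To apply the lemma, extend $g$ to $\mathbb R$ by holding $g^{(d)}$ constant outside $[0,1]$. We also have $|\mathcal S_ig-g|\le C[g]_ab^a$.

Let $\chi_i=\mathcal S_iX_i-X_i$. Its variance is $O(n^{-c})$, so (6.5) gives $n^{-1}\sum_i\chi_i=\mathbb E\chi_1+o_{\mathbb P}(\rho_n)$.

If $q=1$, all bandwidths equal $h$, and $\mathbb E\chi_1=\mathcal S_1\mu-\mu$. If $q>1$, then (3.1), Hölder's inequality and (3.2) give
$$
\mathbb E([X_1]_\beta b^\beta)\le Lh^\beta\{\mathbb Ev_k(\tilde m)\}^{1-1/q}\le(1+\eta+o(1))Lh^\beta.
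$$
In both cases,
$$
|\mathbb E\chi_1|\le(1+\eta+o(1))B_\beta Lh^\beta. \tag{6.6}
$$
The bound $\mathbb E\|\bar X-\mu\|_\infty\le Cn^{-1/2}$ follows from symmetrization and Dudley's inequality. Indeed, given the curves, the normalized Rademacher process is sub-Gaussian for the metric $(n^{-1}\sum_i[X_i]_a^2)^{1/2}|s-t|^a$.

**Step 4: The multiscale noise.** Let $\zeta_i^0(t)$ be
$$
\frac1{\tilde mb}\sum_{j\le\tilde m}\frac{K(u_{ij})}{f(t_{ij})}\{Y_{ij}-\mu_S(t_{ij})\}
$$
minus its conditional mean given $(m_i,X_i)$. Before centering, the $j$th summands of $\zeta_i$ and $\zeta_i^0$ differ by at most
$$o(1)(\tilde mb)^{-1}\mathbb I\{|u_{ij}|\le u_0\}(1+|Y_{ij}|).$$
Thus $\operatorname{var}(\zeta_i-\zeta_i^0)=o\{\mathbb E(\tilde mb)^{-1}\}$. By (6.3) and (6.5), we may replace $\zeta_i$ with $\zeta_i^0$.

Put $\xi_k(t)=n^{-1}\sum_i\zeta_i^0(t)\mathbb I\{m_i\in\mathcal B_k\}$. Assumption 3 implies
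$$
\mathbb E\{\zeta_1^0(t)^2\mid m_1\in S\}\le(1+o(1))\frac{\sigma^2\|K\|_2^2}{f_0\tilde mb}
$$
for $t$ within $o(1)$ of $\mathcal T$. By (3.1), (3.2) and (6.5), $\xi_{J+1}$ is uniformly $o_{\mathbb P}(\rho_n)$. For $k\le J$ and large $n$,
$$
\operatorname{var}\xi_k(t)\le(1+2\eta)s_k^2,\qquad s_k^2=\frac{(\|K\|_2Lh^\beta)^2\omega_kc_k^2}{2\lambda_k\Lambda}.
$$

Take nested dyadic partitions of $[0,1]$, the $k$th with mesh of order $e^{-(x_k+\eta)\Lambda}$. Let $t^{(k)}$ be the left endpoint of the $k$th cell containing $t$. By (6.1) and the hypothesis on the blocks, every bandwidth in block $k$ is at least $e^{-(x_k+o(1))\Lambda}$. Thus $|t-t^{(k)}|=o(b)$. Since $K$ is Lipschitz, (6.5) shows that $\xi_k(t)-\xi_k(t^{(k)})=o_{\mathbb P}(\rho_n)$ uniformly.

Fix $k\le J$ and a unit vector $(y_1,\dots,y_k)$. The blocks are disjoint and the $\zeta_i^0$ are conditionally centered. Hence $\sum_{l\le k}y_l\xi_l(t^{(l)})/s_l$ has variance at most $1+2\eta$.

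Apply (6.4) to $ns_1$ times this variable. Its variance bound has order $n^2\rho_n^2/\ell$, and we use a threshold of order $n\rho_n$. By (6.3), the second term in the denominator of (6.4) is negligible. Therefore
$$
\mathbb P\Big\{\Big|\sum_{l\le k}y_l\frac{\xi_l(t^{(l)})}{s_l}\Big|^2>2(1+3\eta)(x_k+2\eta)\Lambda\Big\}\le2e^{-(x_k+2\eta)\Lambda}+n^{-c_0}.
$$
The tuple $(t^{(1)},\dots,t^{(k)})$ takes only $O(e^{(x_k+\eta)\Lambda})$ values. Take a union bound over these values and over an $\eta$-net of the unit sphere. With probability tending to one,
$$
\sum_{l\le k}\xi_l(t^{(l)})^2/s_l^2\le2(1+C\eta)x_k\Lambda\qquad\text{for all }t\text{ and all }k\le J. \tag{6.7}
$$

Let $\gamma_l=\|K\|_2Lh^\beta c_l/(2\lambda_l\Lambda)$. This sequence is proportional to $\lambda_l^{\psi-1}$. It is thus nonincreasing, and it changes only at indices where (2.2) is an equality. Summation by parts in (6.7) gives
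$$
\sum_l\gamma_l\frac{\xi_l(t^{(l)})^2}{s_l^2}\le2(1+C\eta)\Lambda\sum_l\gamma_l(x_l-x_{l-1})
=2(1+C\eta)\Lambda\sum_l\gamma_l\omega_l\lambda_l.
$$
The right side equals $(1+C\eta)\|K\|_2Lh^\beta$. Also, $\sum_ls_l^2/\gamma_l=\|K\|_2Lh^\beta$. The inequality $2|\xi_l|\le\gamma_l\xi_l^2/s_l^2+s_l^2/\gamma_l$ now yields
$$
\sum_{l\le J}|\xi_l(t^{(l)})|\le(1+C\eta)\|K\|_2Lh^\beta.
$$
Add this to (6.6). Since $(B_\beta+\|K\|_2)Lh^\beta=\Xi^p\rho_n$, the proposition follows. ∎

### 6.3 Proof of Proposition 2

**Step 1: A tree of locations.** Choose a fixed interval $I\subset\mathcal T$ of positive length on which $f\le(1+\eta)f_0$. By (6.1) and the hypotheses, there are numbers $b_k^-$ and $b_k^+$, both of the form $e^{-(x_k+o(1))\Lambda}$, such that on $\mathcal B_k$,
$$
b_k(m)\le b_k^+\quad(k\le J),\qquad b_k(m)\ge b_k^-\quad(k<J).
$$
Place $D_1=\lfloor|I|/(3\ell b_1^+)\rfloor$ nodes of level 1 in the middle third of $I$, with spacing $\ell b_1^+$. Give each node $\tau$ of level $k<J$ the children
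$$
\tau+j\ell b_{k+1}^+,\qquad j=1,\dots,D_{k+1},\qquad D_{k+1}=\lfloor b_k^-/(\ell^2b_{k+1}^+)\rfloor.
$$
Nodes of level $J$ are called leaves. For large $n$:

- $\log D_k=(x_k-x_{k-1}+o(1))\Lambda$;
- distinct nodes of level $k$ are at least $\ell b_k^+$ apart;
- every leaf is within $2b_k^-/\ell$ of its ancestor of level $k<J$.

**Step 2: The prior.** Attach independent uniform signs $z_\tau$ to the nodes, and let the errors be $N(0,\sigma_0^2)$ with $\sigma_0^2=\sigma^2/(1+\eta)$. Set $X_i=0$ if $m_i\in\mathcal B_{J+1}$. If $m_i=m\in\mathcal B_k$ with $k\le J$, set
$$
X_i(t)=\sum_{\tau\text{ of level }k}z_\tau g_m(t-\tau),\qquad g_m(t)=(1-2\eta)Lh^\beta v_k(m)\,g_*\{t/b_k(m)\}.
$$

We check that every choice of signs gives a model in $\mathcal P_q(\theta)$. Write $b=b_k(m)$. Points in the supports of two different bumps are at least $(\ell-2u_0)b$ apart, and $g_*^{(d)}$ is bounded. For large $n$, such pairs do not raise the Hölder seminorm above the bound for a single bump. So (3.1) gives
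$$
[X_i]_\beta\le(1-2\eta)Lv_k(m)^{1/q}.
$$
Since $\sum_{k\le J}\mathbb E[v_k(m_1);\mathcal B_k]\to1$, Assumption 4 holds. For $q=1$ we use $[\mu]_\beta\le\mathbb E[X_1]_\beta$.

Next, $vb^{-a}=h^{-a}v^{1-a(1-1/q)/\beta}$ increases with $v=v_k(m)$. By (6.2),
$$
\|X_i\|_\infty+[X_i]_a\le Ch^{\beta-a}\bar m\le Cn^{-\epsilon}.
$$
This proves Assumptions 2 and 3, because $\sigma_0<\sigma\le M/2$ and $\mathbb Ee^{|N(0,1)|/2}<2$.

At a leaf $t$ with path $\tau_1,\dots,\tau_J=t$, only the bumps on that path are nonzero. Each is evaluated at $g_*(o(1))=A_\beta+o(1)$. Therefore
$$
\mu(t)=(1-2\eta)\,\Xi^p\rho_n\Big\{\sum_{k\le J}z_{\tau_k}\omega_kc_k+o(1)\Big\}. \tag{6.8}
$$

**Step 3: Information at a node.** For a node $\tau$ of level $k$, let
$$
Q_\tau=\sum_iQ_{\tau i},\qquad Q_{\tau i}=\sigma_0^{-2}\,\mathbb I\{m_i\in\mathcal B_k\}\sum_{j\le m_i}g_{m_i}(t_{ij}-\tau)^2.
$$
By (3.1) and the inequality $(1+\eta)(1-2\eta)\le1-\eta$,
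$$
\mathbb E(Q_{\tau i}\mid m_i)\le2(1-\eta)^2\lambda_k\Lambda\,w(m_i)\,\mathbb I\{m_i\in\mathcal B_k\}/n.
$$
By (6.2), both $\ell\sup_m\|g_m\|_\infty^2$ and $\ell\,\mathbb E(Q_{\tau i}\mid m_i)$ tend to zero uniformly. Using $e^y-1\le(1+o(1))y$ for small $y\ge0$, first over the times and then over $m_i$, we get
$$
\mathbb Ee^{\ell Q_\tau}\le\exp\{(1+o(1))\ell\,\mathbb EQ_\tau\}.
$$
Markov's inequality shows that
$$
Q_\tau\le Q_k^*:=2(1-\eta)\omega_k\lambda_k\Lambda \tag{6.9}
$$
fails with probability at most $e^{-c\ell^2}$. There are polynomially many nodes, so (6.9) holds at all of them with probability tending to one. This event depends only on the counts and times, which are independent of the signs. We condition on counts and times that satisfy it.

**Step 4: Erasures and percolation.** Bumps of the same level have disjoint supports, and different levels involve different subjects. The observations therefore split into independent groups, one for each node, and a remainder that does not depend on the signs.

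The group of $\tau$ has one of two Gaussian laws, according to $z_\tau$. With $\Phi$ the standard normal distribution function, the integral of the minimum of their densities is
$$
2\Phi(-Q_\tau^{1/2})\ge\varrho_k:=2\Phi\big(-\sqrt{Q_k^*}\big)=\exp\{-(1-\eta+o(1))\omega_k\lambda_k\Lambda\}.
$$
Both laws are thus mixtures that share a component of weight $\varrho_k$. Generate the data through these mixtures, and call $\tau$ *erased* if the shared component is used. Nodes are erased independently. Given the data, the erasure pattern and the remaining signs, the erased signs are independent and uniform.

Let $r_k$ be the probability that a given node of level $k$ starts a path to a leaf consisting entirely of erased nodes. Then $r_J=\varrho_J$ and
$$
r_k=\varrho_k\{1-(1-r_{k+1})^{D_{k+1}}\}\ge\tfrac12\varrho_k\min(1,D_{k+1}r_{k+1}).
$$
Iterating this bound and applying (2.2) gives
$$
D_1r_1\ge2^{-J}\min_{k\le J}\prod_{l\le k}D_l\varrho_l\ge\exp\{(\eta x_1-o(1))\Lambda\}\to\infty.
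$$
The number $\Gamma$ of level-1 nodes that start such a path is binomial with mean $D_1r_1$. Hence $\Gamma\to\infty$ in probability.

Choose one erased path from each of these $\Gamma$ nodes, using only the erasure pattern. The paths are disjoint. For any estimator $\tilde\mu$, consider a chosen path with leaf $t$. With conditional probability $2^{-J}$, all its signs are opposite to the sign of $\tilde\mu(t)$, where zero counts as positive. These events are conditionally independent across the paths.

If one of them occurs, then (6.8) gives $|\tilde\mu(t)-\mu(t)|>(1-3\eta)\Xi^p\rho_n$ for large $n$. Averaged over the prior, the probability in the proposition is therefore at most $\mathbb E(1-2^{-J})^\Gamma+o(1)\to0$. ∎

### 6.4 Proofs of Theorems 1 and 2

*Theorem 2.* By weak convergence, we can choose $\delta_n\to0$ so slowly that the sets $\mathcal B_k=\{m:|x(m)-x_k|\le\delta_n\}$ are blocks. They satisfy the hypotheses of both propositions. Under (2.1) we have $n^{-1/2}=o(\rho_n)$. Letting $\eta\downarrow0$ gives the result.

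*Theorem 1(i).* Take $J=1$, and let $\mathcal B_1$ contain all positive integers, so that $\Xi=x_1$. Proposition 1 applies with $x_1=1$. By (6.1), Proposition 2 applies with $x_1=\phi$.

*Theorem 1(ii).* If $\bar m\le n^{1/(2\beta)}\ell$, then $\rho_n\asymp n^{-1/2}$, and Proposition 1 gives $\mathcal W_n=O(n^{-1/2})$.

If $\bar m$ is larger, keep only the first $\min(m_i,k)$ observations of each subject. Assumptions 1–4 are preserved. The resulting value of $\bar m$ equals one at $k=1$, at most doubles when $k$ increases by one, and tends to the original value. Some $k$ therefore makes it of order $n^{1/(2\beta)}\ell$, and the same bound follows.

For the lower bound, let $y=c_1n^{-1/2}$ and $k=\lceil2/(1-\alpha)\rceil$. For $j=1,\dots,k$, let $X_i$ be a constant curve with law $N(3jy,\sigma^2/2)$, independent of $m_i$, and let the errors be $N(0,\sigma^2/2)$. These $k$ models belong to $\mathcal P_q(\theta)$ for large $n$. Their pairwise total variation distances are at most $Ckc_1$.

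The events $\{\|\tilde\mu-3jy\|_{\mathcal T}\le y\}$ are disjoint. Coverage $1-\alpha$ under every model would thus imply $2\le k(1-\alpha)\le1+Ck^2c_1$, which is false for small $c_1$. Hence $\mathcal W_n\ge c_1n^{-1/2}$. ∎
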